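# UNDECIDABILITY OF EXACT ASYMPTOTES IN THE LINEAR MODEL FOR SIMPLE LEARNING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

On each trial of a simple learning experiment the subject makes one of $r$ responses. The experimenter then either reinforces some response or withholds reinforcement, according to a rule called the schedule. The most basic prediction required of a model is the asymptotic probability of each response under a given schedule.

For the linear model, Estes and Suppes [5], following Estes [4], obtain the asymptotes from a system of linear equations. Their Theorem 5.9 supposes that reinforcement depends on a single response at a fixed lag, and that non-reinforcement has a constant probability. Their Theorem 4.7, however, admits schedules of every kind, and they ask how general a case can have a closed recursion for its moments. Lamperti and Suppes [9] later proved that asymptotes exist for schedules with bounded dependence on the past, under positivity conditions. Norman [12] gave a general convergence theory for distance diminishing models. These results leave open whether the exact values can be found by some extension of Theorem 5.9.

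We show that they cannot. No algorithm decides, from the rational probabilities which specify a schedule, whether a designated half of the responses has asymptotic probability exactly $1/2$. This is proved in each of two cases, where $\theta$ is the learning parameter and $b\ge2$, $\ell\ge1$ are integers.

(a) The experimenter has a fixed finite number of states, non-reinforcement has a constant probability, and $\theta=1-b^{-1/\ell}$. These values of $\theta$ are dense in $(0,1)$. The response probabilities converge exponentially, to limits independent of their initial values.

(b) Reinforcement and non-reinforcement depend only on the last $m$ responses, for a fixed $m$, and $\theta=1-1/b$. The Cesàro means converge, to the same limits for all positive initial probabilities.

In both cases $r$ is fixed, and a single one-parameter family of schedules suffices. The numbers $r$ and $m$ and the number of states are large, and non-reinforced trials are used in an essential way. We prove nothing about two-response experiments or other values of $\theta$.

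Estes and Suppes remark that the linear model is mathematically harder than the stimulus sampling models. Our theorems give this remark a precise form. A subject with finitely many states, run on either kind of schedule, yields a finite Markov chain. If its transition probabilities are rational, its Cesàro limits are rational and can be found by linear algebra.

The closest earlier result known to us is Gamarnik's theorem [6] that the stationary probabilities of a random walk constrained to an orthant cannot be computed exactly. Undecidability has also been proved for termination of probabilistic higher-order programs [8], by way of Hilbert's tenth problem, and for stationarity of rectified Hawkes processes [1]. Those systems have a boundary, a threshold or a recursion mechanism with which to compute. In the linear model every reinforcement is an affine contraction of a compact set, and the experimenter sees the subject's state only through random responses. We therefore encode a Diophantine equation in the value of a stationary average.

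Several devices are borrowed. The use of periodic functions to carry Diophantine problems into analysis goes back to Richardson [13]. The generation of rational functions of unknown probabilities by a finite automaton is due to Mossel and Peres [11], who also use Pólya's device of multiplying a denominator until its coefficients are non-negative. The waiting time calculation in Section 5 is the standard one for non-overlapping patterns (see [7]).

## 2. Defined Notions.

The responses are $A_1,\dots,A_r$, the reinforcing events are $E_1,\dots,E_r$, and $E_0$ is non-reinforcement. A trial is *effective* if its event is not $E_0$. Let $p(n)$ be the vector of response probabilities on trial $n$, given all that has happened before. The axioms of the linear model say that

$$p(n+1)=\begin{cases}(1-\theta)p(n)+\theta e_k&\text{after }E_k,\ k\neq0,\\ p(n)&\text{after }E_0,\end{cases}$$

where $e_k$ is the $k$th unit vector. As in [5] we put

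$$p_{j,n}=\mathbb E\,p_j(n),\qquad \bar p_j(N)=\frac1N\sum_{n=1}^N p_{j,n},\qquad \lambda_j=\lim_{N\to\infty}\bar p_j(N).$$

In our examples half of the responses are designated *positive*, and $\lambda_+$ is the sum of their asymptotes $\lambda_j$.

**Definition 2.1.** *A finite-state schedule consists of a finite set of states, an initial state, and probabilities $c(k,s'\mid s,j)$. When the state is $s$ and the response is $A_j$, the event $E_k$ occurs and the state becomes $s'$ with this probability, whatever the earlier history. The schedule has non-contingent $E_0$ trials if $\sum_{s'}c(0,s'\mid s,j)$ has the same value $c_0$ for all $s$ and $j$.*

The states are private to the experimenter. The subject is affected only by the reinforcing events.

**Definition 2.2.** *A schedule has span $m$ if the first $m-1$ trials are $E_0$ trials, and on each later trial the probability of $E_k$, given the history and the current response, is a fixed function of $k$ and the last $m$ responses, the current one included.*

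**Definition 2.3.** *A rational family is a sequence of schedules, indexed by $a=1,2,\dots$, which have the same responses and the same states or span, and in which each probability is a fixed rational function of $a$ with rational coefficients.*

The two constructions use the following published theorems.

*Davis, Putnam, Robinson and Matiyasevich* [10]. If $K$ is a recursively enumerable set of positive integers, there is a polynomial $D(a,X_1,\dots,X_h)$ with integer coefficients such that $a\in K$ if, and only if, $D(a,X)=0$ for some $X\in\mathbb N^h$. Here $\mathbb N=\{0,1,\dots\}$.

*Breiman* [2]. Suppose that a Markov chain on a compact metric space has a unique invariant probability $\Pi$, and that its transition operator preserves continuous functions. Then, from every starting point, the time average of a continuous function converges almost surely to its integral under $\Pi$.

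## 3. A Series Which Detects Solutions.

In this section we attach to $K$ a number $S(a)$ which is positive just when $a\in K$. We then put $S(a)$ into a form which a learning experiment can produce.

Fix $K$, its polynomial $D$, and an integer $b\ge2$. Choose an integer $g\ge h+2$ which is at least the degree of $D$ in $X$. Let $D^*$ be $D$ with each coefficient replaced by its absolute value, and put

$$W(a,X)=\bigl(2+2D^*(a,1,\dots,1)\bigr)(1+X_1+\dots+X_h)^g .$$

Then $W+2B$ and $W-2B$ have non-negative coefficients for each of the four polynomials $B=0,\ D,\ 1,\ 1-D$. Let

$$\varphi(U,D,W)=-\operatorname{Re}\frac1{(U+iW)(U+D+iW)}=\frac{W^2-U(U+D)}{(U^2+W^2)((U+D)^2+W^2)} .$$

**Definition 3.1.**
$$S(a)=\sum_{X\in\mathbb N^h}\ \sum_{U\in\mathbb Z}\varphi\bigl(U,D(a,X),W(a,X)\bigr).$$

**Lemma 3.2.** *The series converges absolutely, and*

$$S(a)=\sum_{X:\ D(a,X)=0}\frac{\pi^2}{\sinh^2\pi W(a,X)} .$$

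*Thus $S(a)>0$ if $a\in K$, and $S(a)=0$ otherwise.*

Proof: Since $D$ is an integer, the Schwarz inequality gives

$$\sum_U|\varphi|\le\sum_U(U^2+W^2)^{-1}\le 5/W,$$

which is summable over $X$ because $g>h$. If $D\ne0$, then

$$\frac1{(U+iW)(U+D+iW)}=\frac1D\Bigl(\frac1{U+iW}-\frac1{U+D+iW}\Bigr),$$

and the sum over $U$ telescopes to zero. If $D=0$, we apply the identity $\sum_U(U+\zeta)^{-2}=\pi^2/\sin^2\pi\zeta$ with $\zeta=iW$. Q.E.D.

We next rescale the series so that all its terms come from one function on a cube. Put

$$M=1+h+g,\qquad \kappa=g-h-1\ge1 .$$

We write a point of $[0,1]^M$ as $\xi=(\xi_0,\dots,\xi_{M-1})=(z,x,u)$, where $x$ has $h$ coordinates and $u$ has $g$.

**Definition 3.3.** *A function of $a$ and $\xi$ is admissible if it is a quotient of polynomials with rational coefficients whose denominator has non-negative coefficients and is positive at $a=1$, $\xi=0$.*

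Sums, products and partial derivatives of admissible functions are admissible. For $a\ge1$ such functions are smooth on the closed cube.

**Lemma 3.4.** *Let $\Gamma_t=\{0,b^{-t},\dots,1-b^{-t}\}$. There is an admissible function $R$ such that, for every positive integer $a$,*

$$S(a)=\sum_{t\ge1}b^{-t(\kappa+M)}\sum_{(x,u)\in\Gamma_t^{M-1}}R(b^{-t},x,u).\tag{1}$$

Proof: Put $F(X,U)=\varphi(U,D,W)+\varphi(-1-U,D,W)$, so that $S(a)$ is the sum of $F$ over $\mathbb N^{h+1}$. The denominators in $F$ are products of the factors $(U+B)^2+W^2$, with $B=0,D,1,1-D$. Now

$$(U+W)\bigl((U+B)^2+W^2\bigr)=U^3+(W+2B)U^2+(W+B)^2U+\tfrac12W\bigl((W+B)^2+(W-B)^2\bigr).\tag{2}$$

By the choice of $W$, the right-hand side has non-negative coefficients as a polynomial in $a$, $X$ and $U$.

Let $\Lambda_t=\{0,\dots,b^t-1\}^h\times\{0,\dots,b^{gt}-1\}$. With $z=b^{-t}$, each point of $\Lambda_{t+1}\setminus\Lambda_t$ has a unique representation

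$$X=\frac{X^\circ+x}{z},\qquad U=\frac{U^\circ+u_1+zu_2+\dots+z^{g-1}u_g}{z^g},\tag{3}$$

where $(x,u)\in\Gamma_t^{M-1}$ and $(X^\circ,U^\circ)$ is a non-zero point of $\Lambda_1$.

Fix $(X^\circ,U^\circ)$, and regard $z,x,u$ in (3) as free variables. Then $z^gU$, $z^gW$ and $z^g(W\pm2B)$ are polynomials with non-negative coefficients. Hence so is $z^{3g}$ times the expression (2).

This last polynomial is positive at $\xi=0$. For if $X^\circ\neq0$, then $z^gW$ is positive there. If $X^\circ=0$, then $z^gW$ and $z^gB$ vanish there, while $z^gU=U^\circ>0$. Since $\varphi$ is homogeneous of degree $-2$, it follows that $z^{-2g}F(X,U)$ is admissible.

Let $R^\circ$ be the sum of these functions over all the non-zero points $(X^\circ,U^\circ)$. Since $2g=\kappa+M$, the right-hand side of (1), with $R^\circ$ in place of $R$, is the sum of $F$ outside $\Lambda_1$. The sum $S_1$ of $F$ over $\Lambda_1$ is an admissible function of $a$ alone, by (2). Finally,

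$$\sum_{t\ge1}b^{-t(\kappa+M)}b^{t(M-1)}=\frac1{b^{\kappa+1}-1},$$

so we may take $R=R^\circ+(b^{\kappa+1}-1)S_1$. Q.E.D.

In our experiments $\xi$ will be uniformly distributed in the limit, so the sums in (1) must be turned into integrals. For $I\subseteq\{0,\dots,M-1\}$, let $Z_I(\xi)$ be the product over $i\in I$ of the factor $\xi_0$ if $i=0$, and of the factor $1-\xi_i$ if $i>0$. For $\xi\in[0,1)^M$ put

$$Y_I(\xi)=\sum_{t\ge1}b^{-t(\kappa+|I|)}\,\mathbf 1[\xi_0<b^{-t}]\,Z_I(\{b^t\xi\}),$$

where the braces denote fractional parts. Both $Z_I$ and $Y_I$ lie between 0 and 1.

A *digit* is a vector $d=(d_0,\dots,d_{M-1})\in\{0,\dots,b-1\}^M$. We set

$$\gamma_I(d)=b^{1-\kappa-|I|}\,\mathbf 1[d_0=0],$$

which also lies between 0 and 1.

**Lemma 3.5.** *For every digit $d$ and every $\xi\in[0,1)^M$,*

$$Y_I\Bigl(\frac{\xi+d}{b}\Bigr)=\frac{\gamma_I(d)}{b}\bigl(Z_I(\xi)+Y_I(\xi)\bigr).\tag{4}$$

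*Moreover, there are polynomials $G_I$ and $Q$ in $\xi$, whose coefficients are rational functions of $a$ defined for $a\ge1$, such that*

$$S(a)=\int_{[0,1)^M}\frac{\sum_IY_I(\xi)G_I(\xi)}{Q(\xi)}\,d\xi .\tag{5}$$

*For $a\ge1$ the coefficients of $Q$ are non-negative, $Q(0)>0$, and $Q(1,\dots,1)=1$.*

Proof: Let $\xi'=(\xi+d)/b$. Then $\xi'_0<b^{-t}$ if, and only if, $d_0=0$ and $\xi_0<b^{1-t}$. Also $\{b^t\xi'\}=\{b^{t-1}\xi\}$. Separating the term $t=1$ gives (4).

For a smooth function $\chi$ on $[0,1]$ we have

$$\chi(1)=\int_0^1(\chi+\varepsilon\chi')\,d\varepsilon,\qquad \chi(0)=\int_0^1\bigl(\chi-(1-\varepsilon)\chi'\bigr)\,d\varepsilon .$$

Let $z=b^{-t}$, and let $C$ be the cube of side $z$ with lower corner $(0,x,u)$. After rescaling $C$, apply the first formula to $R$ in the coordinate $0$, and the second in every other coordinate. The result is

$$z^MR(z,x,u)=\sum_Iz^{|I|}\int_CZ_I(\{\xi/z\})R_I(\xi)\,d\xi,\qquad R_I=(-1)^{|I\setminus\{0\}|}\Bigl(\prod_{i\in I}\frac{\partial}{\partial\xi_i}\Bigr)R .$$

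As $(x,u)$ runs over $\Gamma_t^{M-1}$, these cubes fill the set $\xi_0<z$. Substituting in (1), we obtain $S(a)=\sum_I\int Y_IR_I$. The sum and the integral may be interchanged because $R_I$ is bounded and $\kappa\ge1$.

Now write the admissible functions $R_I$ over a common denominator of the kind in Definition 3.3. Dividing the numerators and the denominator by the value of the latter at $\xi=(1,\dots,1)$ gives $G_I$ and $Q$. Q.E.D.

It remains to say how the experimenter has access to $\xi$. In both constructions each response $j$ carries a digit $d(j)$, and we put

$$\xi=\sum_jp_j\,\frac{d(j)}{b-1}.$$

When $p$ is replaced by $(p+(b-1)e_k)/b$, the point $\xi$ is replaced by $(\xi+d(k))/b$.

Let $L$ be $M$ plus the largest degree in $\xi$ of $Q$ and the $G_I$. It does not depend on $a$. A *block* is a sequence $w=(w_1,\dots,w_L)$ of responses. If $G$ is a polynomial of degree at most $L$, its *estimate* $\hat G(w)$ is obtained by replacing each monomial $\xi_{i_1}\cdots\xi_{i_l}$, where $i_1\le\dots\le i_l$, by

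$$d_{i_1}(w_1)\cdots d_{i_l}(w_l)/(b-1)^l .$$

For $Z_I$ we use instead the estimate $\hat Z_I$ obtained by putting $d_i(w_{i+1})/(b-1)$ for $\xi_i$ in each factor. If the members of $w$ are independent with distribution $p$, then

$$\mathbb E\hat G=G(\xi),\qquad \mathbb E\hat Z_I=Z_I(\xi),\qquad 0\le\hat Z_I\le1,\qquad Q(0)\le\hat Q\le1 .\tag{6}$$

We shall twice need to scale finitely many rational functions $F_1(a),\dots,F_l(a)$ into $[-1,1]$. The factor $\delta=1/\sum_i(1+F_i^2)$ does this. It is rational in $a$ and lies in $(0,1]$.

## 4. Finite-State Schedules.

Our first theorem keeps the assumption of [5, Theorem 5.9] that $E_0$ trials are non-contingent. The experimenter holds random bits whose expectations follow the recursion (4), and uses runs of $E_0$ trials to divide by $Q$.

**Theorem 4.1.** *Let $K$ be a recursively enumerable set of positive integers, and let $\theta=1-b^{-1/\ell}$, where $b\ge2$ and $\ell\ge1$ are integers. There is a rational family of finite-state schedules with non-contingent $E_0$ trials such that, for every $a$:*

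(i) *there are numbers $\lambda_j$, $C$ and $\eta<1$ such that $|p_{j,n}-\lambda_j|\le C\eta^n$ for all $j$, all $n$ and all initial probabilities;*

(ii) *for each positive response $j$, we have $\lambda_j=1/r$ if $a\notin K$, and $\lambda_j>1/r$ if $a\in K$.*

Proof: The responses are the pairs $(d,\sigma)$, where $d$ is a digit and $\sigma=\pm1$. Thus $r=2b^M$. The positive responses are those with $\sigma=1$. Put

$$c_0=1-\frac{Q(0)}{2L},\qquad \rho=c_0^L,\qquad \alpha(w)=1-\frac{1-\hat Q(w)}{\rho}.$$

Since $\rho\ge1-Q(0)/2$, we see from (6) that $0<\alpha(w)\le1$.

*The schedule.* Each trial is an $E_0$ trial with probability $c_0$, independently of the history and the current response. The effective trials are taken in successive groups of $\ell$, and all trials of a group receive the same event. A *cycle* runs from the end of one group, or from the start of the experiment, through the end of the next group. Its *opening run* consists of the $E_0$ trials before its first effective trial.

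The experimenter keeps a bit $\beta_I$ for each $I$, initially zero. Each cycle proceeds as follows.

1. The responses of the opening run are cut into successive blocks, an incomplete block being ignored. Let $\zeta_I$ be the value of $\hat Z_I$ on the first block, or zero if there is no complete block.

2. Until some block has been accepted, each block $w$ is accepted on completion with probability $\alpha(w)$. If $w$ is accepted, let
$$V=\delta\sum_I\beta_I\hat G_I(w)/\alpha(w).$$
If no block is accepted, let $V=0$. The factor $\delta$ is chosen as in Section 3, so that always $|V|\le1$.

3. On the first effective trial, a digit $d$ is drawn uniformly and a sign $\sigma$ is drawn independently with mean $V$. The event for the whole group is the one which reinforces $(d,\sigma)$. Each bit $\beta_I$ is then replaced by a bit $\beta'_I$ with mean $\gamma_I(d)(\beta_I+\zeta_I)/b$, a number in $[0,1]$.

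Only the bits, three blocks, one event and two bounded counters need be stored. Hence this is a rational family of finite-state schedules. Because $(1-\theta)^\ell=1/b$, a cycle with event $E_k$ replaces $p$ by $(p+(b-1)e_k)/b$.

*Convergence.* The pair consisting of $p(n)$ and the experimenter's state is a Markov process. We couple two copies of it with arbitrary starting values. Let them run independently until they finish a cycle on the same trial. In any $\ell$ successive trials this has probability at least $\min(c_0,1-c_0)^{2\ell}$, so the waiting time has an exponential tail.

From then on, give the two copies the same $E_0$ trials and the same digits. After $t$ further cycles, their distributions for the digit of a response differ by at most $b^{-t}$ in total variation. Couple these response digits maximally, and use common random numbers for the experimenter's other choices. The probability that the response digits disagree in any later opening run is at most $\sum_{i\ge t}b^{-i}/(1-c_0)$.

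Suppose that they never disagree after this point. The next cycle with $d_0=0$ then sets all bits to zero in both copies. Since the experimenter uses only the digits of the responses, both copies receive the same events from the following cycle on. Each cycle has $d_0=0$ with probability $1/b$.

Thus the index of the last cycle with different events has an exponential tail. The lengths of the cycles are independent and identically distributed with an exponential tail, so the last trial with different events also has an exponential tail. Each common effective trial multiplies the distance between the two vectors by $1-\theta$. Consequently their expected distance on trial $n$ is at most $C\eta^n$, uniformly in the starting values.

By the Markov property, $|p_{j,n+n'}-p_{j,n}|\le C\eta^n$ for all $n'$. Hence the limits exist, and the coupling shows that they do not depend on the start. This proves (i).

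*The value of the limit.* During an opening run the responses are independent with distribution $p$, and the first $i$ blocks are completed with probability $\rho^i$. Write $p(w)$ for the probability of the block $w$. By (6) we have $\rho\,\mathbb E(1-\alpha)=1-Q(\xi)$. The probability that $w$ is the accepted block is therefore

$$\sum_{i\ge0}\rho^{i+1}\bigl(\mathbb E(1-\alpha)\bigr)^ip(w)\alpha(w)=\frac{\rho\,p(w)\alpha(w)}{Q(\xi)} .$$

Given the history at the start of the cycle, it follows that

$$\mathbb E\sigma=\rho\delta\sum_I\beta_I\frac{G_I(\xi)}{Q(\xi)},\qquad \mathbb E(\beta'_I\mid d)=\frac{\gamma_I(d)}b\bigl(\beta_I+\rho Z_I(\xi)\bigr).\tag{7}$$

In view of (i), we may compute the limits with a random initial vector for which $\xi$ is uniform on the cube. Then $\xi$ is uniform at the start of every cycle, and is determined by its initial value and the digits drawn so far.

Consider the conditional expectation of $\beta_I-\rho Y_I(\xi)$, given that initial value and those digits. By (4) and (7), each cycle multiplies it by $\gamma_I(d)/b$. Hence it tends to zero uniformly. By (5) and (7), the mean sign drawn in cycle $t$ therefore tends to $\rho^2\delta S(a)$. Since the digit is uniform and independent of the sign, the probability that cycle $t$ reinforces $(d,\sigma)$ tends to $(1+\sigma\rho^2\delta S(a))/r$.

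Finally, since $E_0$ trials are non-contingent, the axioms give

$$p_{j,n+1}=\bigl(1-\theta(1-c_0)\bigr)p_{j,n}+\theta P(E_j\text{ on trial }n).$$

So the probability of $E_j$ tends to $(1-c_0)\lambda_j$. The number of cycles in $N$ trials, divided by $N$, tends in mean to $(1-c_0)/\ell$. Counting the occurrences of $E_j$ both by trials and by cycles, we conclude that

$$\lambda_{(d,\sigma)}=\frac{1+\sigma\rho^2\delta S(a)}{r}.\tag{8}$$

Lemma 3.2 now yields (ii). Q.E.D.

## 5. Schedules Contingent on Responses Alone.

We now deprive the experimenter of private states and of all knowledge of past reinforcements. The quantities $Y_I$ will be stored in the subject's own response probabilities. The division by $Q$ will come from the time spent waiting for an effective trial.

Let $\theta=1-1/b$. A response is now a list

$$j=\bigl(d,\ \mu,\ (s_I)_I,\ \sigma\bigr)$$

consisting of a digit $d$, a *mark* $\mu\in\{0,1\}$, and $2^M+1$ signs $s_I,\sigma\in\{-1,1\}$. It is positive if $\sigma=1$. Besides $\xi$ we use the means

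$$v=\sum_jp_j\mu(j),\qquad y_I=\sum_jp_js_I(j),\qquad \omega=\sum_jp_j\sigma(j).$$

For each digit $d$ put

$$\Delta_d(\xi,y)=\frac1{b-1}\sum_I\Bigl[\gamma_I(d)\bigl(Z_I(\xi)+y_I\bigr)G_I\Bigl(\frac{\xi+d}b\Bigr)-y_IG_I(\xi)\Bigr].$$

This is an affine function of $y$ whose coefficients are polynomials in $\xi$ of degree at most $L$. For a block $w$ and a response $j$, let $\hat\Delta_d(w,j)$ be obtained by estimating these coefficients from $w$ and putting $s_I(j)$ for $y_I$. Choose $\delta$ as in Section 3, so that always $|\delta\hat\Delta_d|\le1$.

Let $J=(2^M+2)(L+1)$ and $m=2J+3$. We say that $m$ successive responses *show the pattern* if their marks are

$$1,\ 1,\ 0,\ *,\ 0,\ *,\ 0,\ \dots,\ *,\ 0,$$

where the $J$ starred places are unrestricted. We divide the starred responses, in order, into $2^M+2$ pairs, each consisting of a block and one further response. These pairs are denoted by $(w^\circ,j^\circ)$, by $(w^I,j^I)$ for each $I$, and by $(w^+,j^+)$.

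**Definition 5.1.** *In the pattern schedule, a trial is effective with probability $\hat Q(w^\circ)$ if the last $m$ responses show the pattern, and is an $E_0$ trial if they do not. On an effective trial, the response to be reinforced has a uniformly drawn digit $d$ and the mark $1-\mu(j^\circ)$. Given $d$, its signs $s_I$ and $\sigma$ are drawn independently, with the respective means*

$$\frac{\gamma_I(d)\hat Z_I(w^I)-(1-\gamma_I(d))\,s_I(j^I)}{b-1}\qquad\text{and}\qquad\delta\hat\Delta_d(w^+,j^+).$$

All these means lie in $[-1,1]$. We thus have a rational family of schedules of span $m$.

Let $\tau_1<\tau_2<\cdots$ be the effective trials, with $\tau_0=0$. Put $T_t=\tau_{t+1}-\tau_t$ and $p^{(t)}=p(\tau_t+1)$. Define

$$\psi(v)=v^2(1-v)^{J+1},\qquad H(p)=\frac1{\psi(v)Q(\xi)} .$$

If the initial probabilities are positive, then $0<v<1$ on every trial.

**Lemma 5.2.** *Let the initial probabilities be positive. Given the history through trial $\tau_t$, and writing $p=p^{(t)}$, we have*

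$$\mathbb ET_t=H(p),\qquad \mathbb ET_t^2\le2H(p)^2 .$$

*The digit $d$ of the next reinforced response is uniform. Given $d$, its mark and signs are independent, and*

$$P(\mu=1)=1-v,\qquad \mathbb Es_I=\frac{\gamma_I(d)Z_I(\xi)-(1-\gamma_I(d))y_I}{b-1},\qquad \mathbb E\sigma=\delta\Delta_d(\xi,y).\tag{9}$$

Proof: The pattern begins with two ones, and has a zero in every odd place from the third to the last. Hence no proper initial segment of one occurrence can be a final segment of another. In particular $T_t\ge m$, and no effective trial can interrupt an occurrence.

For $l\ge m$, the probability that $T_t=l$ and that the starred responses are $j_1,\dots,j_J$ is therefore

$$P(T_t>l-m)\,\psi(v)\,p_{j_1}\cdots p_{j_J}\,\hat Q(w^\circ).\tag{10}$$

Summing over the starred responses gives $P(T_t=l)=P(T_t>l-m)/H$. Summing this over $l$ gives $P(T_t<\infty)=\mathbb ET_t/H$. Thus $T_t$ is finite almost surely, and its mean is $H$. Multiplying by $l$ before summing, we get

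$$H^2=\sum_{l\ge0}(l+m)P(T_t>l)\ge\tfrac12\mathbb ET_t^2 .$$

By (10), the starred responses outside $w^\circ$ are independent with distribution $p$. The mark and the several signs use disjoint sets of these responses, so the remaining assertions follow from (6). Q.E.D.

Thus $p^{(t)}$ is a Markov chain. Formula (9) defines its transitions on the whole closed simplex, and its transition operator preserves continuous functions. We denote values after one step by primes, and integrals under a law $\Pi$ by $\Pi(\cdot)$.

**Lemma 5.3.** *The chain has a unique invariant probability $\Pi$. Under $\Pi$, the point $\xi$ is uniform on the cube and independent of $v$, and*

$$\mathbb E(\omega\mid\xi,v)=\delta\sum_IY_I(\xi)G_I(\xi).\tag{11}$$

Proof: Existence follows from compactness and continuity. For uniqueness, take two copies $p$ and $\tilde p$. Give them the same digits, and couple each mark and sign maximally. The distance between $\xi$ and $\tilde\xi$ is divided by $b$ at each step.

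Let $\varepsilon=|v-\tilde v|$. The marks differ with probability $\varepsilon$, and in that case the copy with the larger $v$ receives the mark 0. Hence

$$\mathbb E(\varepsilon'\mid p,\tilde p)=(1-\varepsilon)\frac\varepsilon b+\varepsilon\,\frac{b-1-\varepsilon}b=\varepsilon-\frac{2\varepsilon^2}b ,$$

so that $\mathbb E|v-\tilde v|\to0$. Next, $y'_I=(y_I+(b-1)s_I)/b$, and (9) gives

$$\mathbb E|y'_I-\tilde y'_I|\le\frac{2-\mathbb E\gamma_I(d)}b\,\mathbb E|y_I-\tilde y_I|+\mathbb E|Z_I(\xi)-Z_I(\tilde\xi)| .$$

The first coefficient is less than 1, so $\mathbb E|y_I-\tilde y_I|\to0$.

The means in (9) are Lipschitz functions of $(\xi,v,y)$. The probability that the two events differ therefore tends to zero. Since $\mathbb E\|p'-\tilde p'\|_1$ is at most $\mathbb E\|p-\tilde p\|_1/b$ plus twice that probability, it too tends to zero. This proves uniqueness.

Now start the chain in $\Pi$. After $t$ steps, each coordinate of $\xi$ is within $b^{-t}$ of that of a point which is uniform on $\Gamma_t^M$ and depends only on the digits drawn. The process $v$ is independent of those digits. Letting $t\to\infty$, we see that $\xi$ is uniform and independent of $v$.

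Write $f=\sum_IY_IG_I$. From (4) and (9) we obtain

$$\mathbb E\bigl(y'_I-Y_I(\xi')\mid p,d,\mu\bigr)=\frac{\gamma_I(d)}b\bigl(y_I-Y_I(\xi)\bigr),\tag{12}$$

$$\mathbb E\bigl(\omega'-\delta f(\xi')\mid p,d,\mu\bigr)=\frac{\omega-\delta f(\xi)}b+\frac\delta b\sum_I\bigl(y_I-Y_I(\xi)\bigr)\bigl(\gamma_I(d)G_I(\xi')-G_I(\xi)\bigr).\tag{13}$$

Put $\Phi_I=\mathbb E(y_I\mid\xi,v)-Y_I(\xi)$. Given $(\xi,v)$, the pair $(d,\mu)$ is independent of $p$. So the expectation of (12), given $(\xi,v,d,\mu)$, is $\gamma_I(d)\Phi_I/b$.

Since $(\xi',v')$ is a function of $(\xi,v,d,\mu)$, stationarity yields $\mathbb E|\Phi_I|\le\mathbb E|\Phi_I|/b$. Thus $\Phi_I=0$. The sum in (13) consequently has expectation zero given $(\xi,v,d,\mu)$. The same argument, applied to $\mathbb E(\omega\mid\xi,v)-\delta f(\xi)$, now proves (11). Q.E.D.

We can now restore the $E_0$ trials and compute the asymptote.

**Theorem 5.4.** *Let $K$ be a recursively enumerable set of positive integers, and let $\theta=1-1/b$, where $b\ge2$ is an integer. There are $r$ and $m$, and a rational family of schedules of span $m$ with $r$ responses, such that for every $a$:*

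(i) *the limits $\lambda_j$ of $\bar p_j(N)$ exist, and are the same for all positive initial probabilities;*

(ii) *$\lambda_+=1/2$ if $a\notin K$, and $\lambda_+>1/2$ if $a\in K$.*

Proof: We use the pattern schedule, and first bound the waiting times. With probability $v$ we have $v'=v/b$, and otherwise $v'\ge1/2$. Thus, for each positive integer $l$,

$$\mathbb E\bigl((v')^{-l}\mid p\bigr)\le2^l+b^lv^{-(l-1)} .$$

By induction on $l$, every negative moment of $v$ is bounded along the chain. The same holds for $1-v$, by symmetry. Since $Q\ge Q(0)>0$, it follows that

$$\sup_t\mathbb EH(p^{(t)})^2<\infty .\tag{14}$$

For each constant $C$, the function $\min(H,C)$ is continuous on the simplex. Breiman's theorem applied to its square, together with (14), shows that $\Pi(H^2)<\infty$. We next apply the theorem to $p_j\min(H,C)$, and use the bound $H-\min(H,C)\le H^2/C$ to let $C\to\infty$. This gives

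$$\frac1t\sum_{i<t}p_j^{(i)}H(p^{(i)})\to\Pi(p_jH)\quad\text{in mean.}$$

By Lemma 5.2 and (14), the variables $p_j^{(i)}\bigl(T_i-H(p^{(i)})\bigr)$ are martingale differences with bounded second moments. Hence, in probability,

$$\frac1t\sum_{i<t}p_j^{(i)}T_i\to\Pi(p_jH),\qquad \frac{\tau_t}t\to\Pi(H),$$

the second relation following from the first by summing over $j$.

Let $t$ be the integer part of $N/\Pi(H)$. The sums $\sum_{n\le N}p_j(n)$ and $\sum_{i<t}p_j^{(i)}T_i$ differ by at most $|N-\tau_t|$, which is $o(N)$ in probability. Bounded convergence therefore gives

$$\lambda_j=\Pi(p_jH)/\Pi(H),$$

and this proves (i). By Lemma 5.3 and (5),

$$\Pi(\omega H)=\delta\,\Pi(1/\psi)\,S(a),\qquad \Pi(H)=\Pi(1/\psi)\int\frac{d\xi}{Q(\xi)} .$$

Since $2\lambda_+-1=\Pi(\omega H)/\Pi(H)$, we conclude that

$$\lambda_+=\frac12+\frac{\delta S(a)}{2\int d\xi/Q(\xi)} .\tag{15}$$

Lemma 3.2 now yields (ii). Q.E.D.

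## 6. Consequences for the Computation of Asymptotes.

Let $K$ be recursively enumerable but not recursive. Throughout this section we fix the corresponding family of either Theorem 4.1 or Theorem 5.4, together with its value of $\theta$, and we take the initial probabilities to be $1/r$.

**Corollary 6.1.** *No algorithm decides, given a schedule of the family, whether $\lambda_+=1/2$.*

Proof: The schedule can be computed from $a$, and equality holds just when $a\notin K$. Q.E.D.

Formulas (8) and (15) allow $\lambda_+$ to be computed to any prescribed accuracy. The next result shows that one cannot tell what accuracy is needed.

**Corollary 6.2.** *There is no computable function $\varepsilon(a)$ with positive rational values such that $\lambda_+-1/2\ge\varepsilon(a)$ whenever $\lambda_+\neq1/2$.*

Proof: By (8) or (15) we have $\lambda_+-1/2\le S(a)$. Given such a function, we could compute an integer $l$ for which

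$$\sum_{X_1+\dots+X_h>l}\frac{\pi^2}{\sinh^2\pi(1+X_1+\dots+X_h)}<\varepsilon(a).$$

If $a\in K$, Lemma 3.2 would then force a solution of $D(a,X)=0$ with $X_1+\dots+X_h\le l$. A finite search would decide membership in $K$. Q.E.D.

We return finally to formulas and recursions. Regard a schedule, with the given responses and the given states or span, as the real vector $c$ of its probabilities. An expansion of the real field is *o-minimal* if each definable subset of the line is a finite union of points and intervals. The real field with the exponential function and the restricted analytic functions has this property [3]. Its definable functions include everything built from algebraic operations, exponentials and logarithms, as well as unique solutions of finite systems of equations in such expressions.

**Corollary 6.3.** (i) *No function of $c$ definable in an o-minimal expansion of the real field agrees with $\lambda_+$ on the whole family.*

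(ii) *There is no recursion $\alpha_{n+1}=A(c)\alpha_n$ of fixed finite dimension, with $A(c)$ and $\alpha_1$ semialgebraic in $c$, whose first coordinate is the probability of a positive response on trial $n$ for every $n$ and every schedule of the family.*

Proof: Suppose that such a definable function exists. The curve $c(a)$ is rational, so the set of real $a$ for which the function has the value $1/2$ at $c(a)$ is definable. Its intersection with the positive integers is then finite or cofinite. But that intersection is the complement of $K$. This proves (i).

Now suppose that a recursion as in (ii) exists. A Cesàro limit is also an Abel limit. Hence $\lambda_+$ is the limit, as $\zeta\uparrow1$, of the first coordinate of $(1-\zeta)(\mathrm{Id}-\zeta A(c))^{-1}\alpha_1$. Where it exists, this limit is a semialgebraic function of $c$, which contradicts (i). Q.E.D.

The closed recursions and the exact solution in Section 5 of [5] therefore cannot be extended to all finite-state schedules, or to all schedules contingent on finitely many responses. We do not know whether exact asymptotes can be decided when there are only two responses, when the span is two, or when $E_0$ trials are excluded.
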